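# Location and design of a competitive facility under Gaussian noise in demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The site and the quality of a new facility are to be chosen in a planar market with $n$ consumers, gravity-type attraction and Euclidean distances. Each consumer buys at the most attractive facility, and the feasible sites form a convex polygon with a bounded number of vertices. Known exact methods take $O(n^2)$ time when the quality is given and $O(n^3\log n)$ time when it is free. We ask how much of this effort is needed when the buying powers carry small random errors, all other data being arbitrary.

Let the buying powers be independent normal variables with means at most 1. Let their standard deviations be at least $\eta$, and at most $1/\log n$ times the mean. For every $\varepsilon>0$, randomised algorithms then find, with high probability, an exactly optimal site for a given quality in time $O(n^{1+\varepsilon}/\eta^2)$, and a site and quality maximising captured demand minus cost in time $O(n^{3/2+\varepsilon}/\eta^3)$. For $\eta=n^{-\beta}$ with $0<\beta\le 1/2$, both exponents are optimal under the Strong Exponential Time Hypothesis for the same machine model. The main tool is a general theorem: in any polynomial-size family of sets with Gaussian weights, the near-optimal sets lie in a few small Hamming balls.

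**Keywords:** Competitive location, Facility design, Maxcovering, Smoothed analysis, Anti-concentration.

## 1 Introduction

A firm entering a market must decide where to open and how good a facility to build. In the model of Plastria and Carrizosa (2001), each of $n$ consumers buys only at the facility that attracts it most. Higher quality attracts more demand, but costs more. For gravity-type attraction and Euclidean distances, these authors reduce the search to $O(n^3)$ candidate solutions, which can be evaluated in time $O(n^3\log n)$.

Their candidate list is valid for every choice of buying powers. Buying powers, however, are estimates for aggregated groups of people, and are usually the least precise part of the data. We therefore ask what the problem costs once they carry small independent errors. No assumption is made on the positions of the consumers or on the strength of the competition. We seek the exact optimum for the data as given, errors included.

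The question has two parts. With the quality fixed, one faces a maximal covering problem: how fast can it be solved? With the quality free, there is a continuum of such problems: how many of them must be solved?

We answer both for normal errors of standard deviation at least $\eta$, where the mean weights are at most 1 and the errors are small enough to keep the weights positive. With high probability, one maximal covering problem takes time $O(n^{1+\varepsilon}/\eta^2)$, and $O(n^{1/2+\varepsilon}/\eta)$ of them suffice to maximise captured demand minus cost. Up to a factor $n^\varepsilon$, the running times are thus
$$(\sqrt n/\eta)^2\ \text{ for the site alone},\qquad (\sqrt n/\eta)^3\ \text{ for site and quality}.$$
For $\eta=1/\log n$ the known exponents 2 and 3 are halved. The gain disappears at $\eta=n^{-1/2}$. For $\eta=n^{-\beta}$ with $0<\beta\le1/2$, we show that improving either exponent would refute the Strong Exponential Time Hypothesis in our model of computation. The algorithms are randomised and may fail with small probability. Their constants are large, so the results concern orders of growth.

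The competitive problem with given quality was studied by Drezner (1994). It can be solved in $O(n^2)$ time; see Chazelle and Lee (1986) for equal radii and Petručeņa (2026) for arbitrary radii and weights. Faster methods, such as that of Aronov and Har-Peled (2008), are approximate. The parametric problem goes back to Carrizosa and Plastria (1995, 1998). Our way of estimating covered weights, by samples that become sparser down a hierarchy of cells, is taken from the approximation algorithm of Matheny and Phillips (2021). Earlier conditional lower bounds for planar problems of this kind rest on 3SUM and related problems; see Aronov and Har-Peled (2008), Fischer (2026) and Petručeņa (2026).

Adding noise to arbitrary data is the smoothed analysis of Spielman and Teng (2004). That noise separates the best solution from the second best is known from Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). We need to control all near-optimal solutions at every tolerance. The closest probabilistic work we know is by Ota (2026) and Shen (2026). The former bounds the probability that a near-maximiser of a Gaussian process lies far from the maximiser. The latter studies the probability that many coordinates of a Gaussian vector are nearly maximal, and Lemma 2 below is an inequality of this kind. As a by-product of our analysis, there are only $O(n^{1+\varepsilon}/\eta)$ efficient solutions with high probability, where the general bound of Beier, Röglin and Vöcking (2007) gives $O(n^2/\eta)$ in expectation.

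Section 2 fixes the model. Section 3 proves the clustering theorem, which involves no planar geometry. Section 4 contains the algorithms and Section 5 the lower bounds.

## 2 The competitive location model with noisy demand

Let $A$ be a set of $n$ consumers. Consumer $a$ has site $x_a\in\mathbb R^2$ and weight $\omega_a$, and several consumers may share a site. We write $\omega(T)=\sum_{a\in T}\omega_a$. The new facility has a quality $\alpha\ge\alpha_0>0$ and a site $x\in S$. Here $S$ is a compact convex polygon with nonempty interior and a bounded number of vertices.

The attraction of the new facility on $a$ is $k_a\alpha/\|x-x_a\|^p$, with $k_a,p>0$. The highest attraction $\mu_a\in(0,\infty)$ of a competitor on $a$ is part of the input, and ties go to the new facility. With $\lambda_a=\mu_a/k_a$, the captured set and its weight are
$$Capt(\alpha,x)=\{a\in A:\lambda_a\|x-x_a\|^p\le\alpha\},\qquad CW(\alpha,x)=\omega(Capt(\alpha,x)).$$
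We study the *maximal covering problem* for a given $\alpha$,
$$\max\{CW(\alpha,x):x\in S\},\tag{1}$$
and the *location and design problem*
$$\max\{CW(\alpha,x)-\gamma(\alpha):x\in S,\ \alpha\ge\alpha_0\}.\tag{2}$$
The cost $\gamma$ is continuous, strictly increasing and unbounded, and is normalised so that $\gamma(\alpha_0)=0$. The price per unit of demand is absorbed in $\gamma$.

A solution is *efficient* if it is Pareto-optimal for minimising $\alpha$ and maximising $CW$. Efficient solutions with the same two values are counted once.

**Noise.** The weights are independent, and
$$\omega_a\sim N(m_a,\eta_a^2),\qquad m_a\le1,\qquad 0<\eta\le\eta_a\le m_a/\log n.\tag{3}$$
All other data are fixed before the weights are drawn. The algorithms see the $\omega_a$, and need to know neither the means nor $\eta$.

"With high probability" means with probability at least $1-n^{-\kappa}$ for large $n$, where $\kappa$ is any constant chosen in advance. Hidden constants may depend on $\kappa$, on $\varepsilon$ and on the number of vertices of $S$. By (3), all weights lie in $(0,2)$ with high probability.

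We use a real random-access machine. Arithmetic, comparisons, roots, the powers with exponents $p$ and $1/p$, evaluations of $\gamma$ and $\gamma^{-1}$, and draws of uniform or normal variables take unit time.

**The quality needed for a set.** For $T\subseteq A$, the least quality at which all of $T$ can be captured is
$$\alpha(T)=\max\Big\{\alpha_0,\ \min_{x\in S}\max_{a\in T}\lambda_a\|x-x_a\|^p\Big\},\qquad \alpha(\emptyset)=\alpha_0 .$$
Let $x(T)$ be a minimising site. This minmax problem is of LP type, with bases of at most three consumers. It is therefore solvable in expected time $O(n)$ (Matoušek, Sharir and Welzl, 1996). With restarts it takes time $O(n\log^2n)$, except with probability $n^{-\omega(1)}$.

**General position.** At quality $\alpha$, consumer $a$ is captured from the disc with centre $x_a$ and radius $(\alpha/\lambda_a)^{1/p}$. We put these discs in general position by adding independent infinitesimals to their squared radii, according to a fixed rule (Edelsbrunner and Mücke, 1990). Two versions are used.

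* All infinitesimals are positive. A set $T$ is then called *admissible* if $\alpha(T)\le\alpha$.
* All infinitesimals are negative, and $\alpha>\alpha_0$. A set $T$ is then called *admissible* if $\alpha(T)<\alpha$.

Let $D_a$ be the perturbed open disc. For $x\in S$ on none of the circles, put $T_x=\{a:x\in D_a\}$. In both versions every $T_x$ is admissible, and every admissible set is contained in some $T_x$.

Let $\mathcal F$ consist of all sets $Capt(\alpha,x)$ and all sets $T_x$, for all $\alpha$ and both versions. Membership of $a$ in such a set is an affine condition on $(x,\|x\|^2,\alpha^{2/p})\in\mathbb R^4$. Hence $|\mathcal F|=O(n^4)$. The family $\mathcal F$ does not depend on the weights.

## 3 Clusters of near-optimal sets

In this section $\mathcal G$ is an arbitrary family of subsets of $A$. Each $T\in\mathcal G$ has a value
$$X_T=c_T+\eta\sum_{a\in T}g_a,\tag{4}$$
where the $c_T$ are arbitrary constants and the $g_a$ are independent standard normal variables. We call $T$ *$\ell$-optimal in $\mathcal G$* if $X_T\ge\max_{U\in\mathcal G}X_U-\ell$. Distances and balls refer to the Hamming distance $|T\triangle U|$.

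The noise in $X_T-X_U$ has standard deviation $\eta|T\triangle U|^{1/2}$. This suggests that $\ell$-optimal sets gather in clusters of radius about $(\ell/\eta)^2$. A union bound over pairs of sets is far too weak to prove it.

We start with the ball-growing decomposition of Awerbuch (1985) and Linial and Saks (1993).

**Lemma 1** *Let $|\mathcal G|\le N$, $L=1+\log_2N$ and $\Delta>0$. Then $\mathcal G$ can be partitioned into at most $L$ classes, and each class into groups, such that*

1. *each group lies in a ball of radius $L\Delta$ centred at one of its members;*
2. *sets in different groups of the same class are at distance greater than $\Delta$.*

**Proof.** To form a class, declare all unassigned sets available. Choose an available set $T$, and let $B_i$ consist of the available sets within distance $i\Delta$ of $T$. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$; then $i\le\log_2N$. Make $B_i$ a group and declare all of $B_{i+1}$ unavailable. Repeat until no set is available. The class receives at least half of the unassigned sets, so $L$ classes suffice. □

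The next lemma says that many separated groups are unlikely to be nearly tied. Its strength is that the exponent $j$ is free, while the factor $\sqrt N$ does not depend on $j$. The proof displaces Gaussian space outwards, an idea also found in Nazarov (2003), and measures the resulting expansion of volume.

**Lemma 2** *Let $\eta=1$, $|\mathcal G|\le N$ and $\ell,D,\Delta>0$. Suppose that $\mathcal G$ lies in a ball of radius $D$ and is partitioned into groups, with sets of different groups at distance at least $\Delta$. For every integer $j\ge1$, the probability that at least $3\cdot4^j$ groups contain an $\ell$-optimal set is at most*
$$C_j\sqrt N\,\Big(\frac{\ell\sqrt D}{\Delta}\Big)^{j/2},$$
*where $C_j$ depends only on $j$.*

**Proof.** Let $T_0$ be the centre of the ball and put $v_T=\mathbf 1_T-\mathbf 1_{T_0}$, so that $\|v_T\|^2\le D$. After subtracting a term common to all sets, we may assume $X_T=c_T+\langle v_T,g\rangle$. Let $Y_i(g)$ be the largest value in group $i$, and define the convex function
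$$F(g)=\ell\log\sum_i e^{Y_i(g)/\ell}.$$
Let $\Omega$ be the complement of the finitely many hyperplanes $X_T=X_U$ with $T\ne U$. On $\Omega$, group $i$ has a unique and locally constant best set, whose vector we denote by $v_i$. So $F$ is smooth on $\Omega$, with
$$\nabla F=\sum_i\pi_iv_i,\qquad\nabla^2F=\Sigma/\ell.$$
Here $\pi$ is the probability distribution with $\pi_i$ proportional to $e^{Y_i/\ell}$, and $\Sigma$ is the covariance matrix of $v_i$ under $\pi$.

Consider the map $\Phi(g)=g+\nabla F(g)/\sqrt D$. It is injective on $\Omega$, because the gradient of a convex function is monotone. Its Jacobian is
$$J=\det\big(I+\Sigma/(\ell\sqrt D)\big).$$

We first show that $J$ is rarely large. Put $Z=\max_T\exp(\langle v_T,g\rangle/\sqrt D)$, so that $\mathbb EZ\le Ne^{1/2}$. Since $\nabla F$ is a convex combination of the $v_T$, the standard normal density $\varphi$ satisfies
$$\varphi(\Phi(g))\ge e^{-1/2}\varphi(g)/Z.$$
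The change of variables formula gives $\int_\Omega\varphi(\Phi(g))J(g)\,dg\le1$, whence $\mathbb E[J/Z]\le e^{1/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt J\le\sqrt{eN}.\tag{5}$$

We now show that near ties make $J$ large. Fix $g\in\Omega$ such that at least $3\cdot4^j$ groups contain an $\ell$-optimal set. Then $\pi_i\le e/(3\cdot4^j)$ for every $i$. Draw $m=2^j$ vectors independently according to $\pi$. With probability at least $1-e/6>1/2$ they come from distinct groups.

Call a set $B\subseteq A$ of $j$ coordinates *free* if these coordinates and the constant 1 are linearly independent as functions on the $m$ draws. When the groups are distinct, free sets can be built one coordinate at a time. Indeed, each coordinate takes only two values. So while fewer than $j$ coordinates have been chosen, two draws agree on all of them. These two draws differ in at least $\Delta$ other coordinates, and any of those extends the independent system. The expected number of free sets is therefore at least $\Delta^j/(2\,j!)$.

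Let $V_B$ be the square matrix whose rows are $(1,v|_B)$ for $j+1$ independent draws $v$. Expanding the determinant gives the standard identity
$$\mathbb E_\pi(\det V_B)^2=(j+1)!\,\det\Sigma_B,$$
where $\Sigma_B$ is the principal submatrix of $\Sigma$ on $B$. Since $\det V_B$ is an integer,
$$\mathbb P_\pi(B\text{ is free})\le\binom m{j+1}\mathbb P_\pi(\det V_B\ne0)\le m^{j+1}\det\Sigma_B .$$
Finally, $J$ is the sum of all principal minors of $\Sigma/(\ell\sqrt D)$, and these are nonnegative. Keeping those of order $j$ yields
$$J\ge\frac1{2\,j!\,m^{j+1}}\Big(\frac{\Delta}{\ell\sqrt D}\Big)^j .$$
The lemma follows from (5) and Markov's inequality. □

**Theorem 3** *Fix $b>0$ and $0<\varepsilon\le1$, and let $|\mathcal G|\le n^b$. There is $K=(\log n)^{O(1)}$ such that the following holds with high probability. For every $\ell>0$, the $\ell$-optimal sets are covered by at most $K$ balls of radius $n^\varepsilon(\ell/\eta)^2$ with centres in $\mathcal G$. The constants do not depend on $\mathcal G$, $\eta$ or the $c_T$.*

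**Proof.** By scaling, assume $\eta=1$. It suffices to obtain radius $n^\varepsilon\ell^2/4$ for the $O(\log n)$ powers of two $\ell\in[1/n,2\sqrt n]$. Indeed, values of $\ell$ between $1/n$ and $\sqrt n$ can be rounded up, and for $\ell\ge\sqrt n$ one ball covers everything. At the smallest of these powers the balls are singletons, which settles $\ell<1/n$.

Fix such a power of two $\ell$. Let $L=1+b\log_2n$, and define
$$D_0=n,\qquad\Delta_i=n^{\varepsilon/4}\ell\sqrt{D_i},\qquad D_{i+1}=L\Delta_i .$$
With $u=Ln^{\varepsilon/4}\ell\ge1/n$ we have
$$D_i=u^2(n/u^2)^{2^{-i}}\le u^2n^{3\cdot2^{-i}}.$$
For $t=\lceil\log_2(12/\varepsilon)\rceil$ and large $n$, it follows that $D_t\le n^\varepsilon\ell^2/4$.

For each $i<t$ and each $T_0\in\mathcal G$, apply Lemma 1 with $\Delta=\Delta_i$ to the members of $\mathcal G$ within distance $D_i$ of $T_0$. Then apply Lemma 2 to each resulting class. For one class, the failure probability is at most $C_jn^{b/2-\varepsilon j/8}$. There are $O(n^b\log^2n)$ classes in all, counting the choices of $\ell$. For a sufficiently large constant $j$, with high probability no class fails.

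A set that is $\ell$-optimal in $\mathcal G$ is also $\ell$-optimal in its class. Hence the $\ell$-optimal sets in any ball of radius $D_i$ centred in $\mathcal G$ are covered by $3\cdot4^jL$ balls of radius $D_{i+1}$ centred in $\mathcal G$. Starting from one ball of radius $n$, we end with $K=(3\cdot4^jL)^t$ balls of radius $D_t$. □

**Remark 4** A bounded density would not be enough. Take the $n$ singletons, with weights uniform on $[0,1]$, and $\ell=n^{-\varepsilon}$ with $\varepsilon<1$. About $n^{1-\varepsilon}$ of them are $\ell$-optimal, while the radius in Theorem 3 would be less than 1.

We return to the location model. Call the weights *regular* if they lie in $(0,2)$, give distinct weights to distinct sets, and satisfy the conclusion of Theorem 3 in the following cases:

* for each nonempty family $\{T\in\mathcal F:\alpha(T)\le\alpha\}$ or $\{T\in\mathcal F:\alpha(T)<\alpha\}$, with values $\omega(T)$;
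* for $\mathcal F$, with values $\omega(T)-\gamma(\alpha(T))$.

Under (3), each $\omega_a$ is the sum of $\eta g_a$ and an independent remainder. Conditionally on the remainders, all these values have the form (4). There are only $O(n^4)$ distinct families, so *the weights are regular with high probability*. Regularity covers all qualities at once, so an algorithm may choose qualities after seeing the weights.

Since $\varepsilon$ is arbitrary, the theorems below write $n^\varepsilon$ for $n^{O(\varepsilon)}(\log n)^{O(1)}$.

**Theorem 5** *Under (3), with high probability there are $O(n^{1+\varepsilon}/\eta)$ efficient solutions.*

**Proof.** Assume regular weights. An efficient solution with captured set $T$ has quality $\alpha(T)$, and $T$ is the heaviest member of $\{U\in\mathcal F:\alpha(U)\le\alpha(T)\}$.

Cut $[0,2n)$ into intervals of length $\ell=\eta n^{-\varepsilon}$. Among the efficient solutions whose weight lies in a given interval, let $T$ be the heaviest captured set. The other captured sets need lower quality, so they are $\ell$-optimal in the family just described. The corresponding balls have radius $n^{-\varepsilon}<1$ and are singletons. Each interval thus accounts for at most $K$ solutions. □

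## 4 Location in the plane

### 4.1 Given quality

Fix $\alpha$ and one of the two versions of admissibility, and assume that all weights lie in $(0,2)$. We look for a heaviest admissible set. Its weight is $W^*=\max_x\omega(T_x)$.

The method is a branch and bound on a tree of cells. Choose a constant integer $h\ge5/\varepsilon$, and put
$$\rho=n^{1/h},\qquad n_i=n/\rho^i\quad(0\le i\le h),\qquad\Lambda=\log^2n .$$
Give each consumer, and its circle, an independent *rank*, uniform on $[0,1]$. We use the sampling rates
$$\theta_i=\min\{1,\Lambda/n_{i+1}\},\qquad q_{ik}=\min\{1,\Lambda n_i/n_k^2\}\qquad(0\le i<k\le h).$$

The root of the tree is $S$, at level 0, and we set $A(S)=A$. Every other node $C$ is an open cell bounded by at most two vertical segments and two monotone arcs of circles or edges of $S$. For such a cell, $A(C)$ denotes the consumers whose circles meet $C$.

The children of a node $C$ of level $i<h$ are the cells of the vertical decomposition, inside $C$, of the circles of $A(C)$ with rank at most $\theta_i$. The sides of any cell are determined by a bounded number of circles and edges. So only polynomially many cells are possible, whatever the ranks.

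Let $w(C)$ be the total weight of the discs containing a non-root node $C$. It is the sum, over the parent–child pairs $(C',C'')$ on the path from the root to $C$, of the increments
$$I(C',C'')=\omega(\{a\in A(C'):C''\subseteq D_a\}).$$
In round $k$ of the algorithm, with $C'$ at level $i$, we estimate this increment by keeping only the consumers of rank at most $q_{ik}$ and dividing their weight by $q_{ik}$.

**Lemma 6** *Except with probability $n^{-\omega(1)}$ over the ranks, the following hold.*

1. *Every node $C$ of level $i$ has $|A(C)|\le n_i$.*
2. *Let $q$ be one of the sampling rates. Every set $B$ of the form $A(C)$, or $T\triangle U$ with $T,U\in\mathcal F$, has at most $2q|B|+\Lambda$ members of rank at most $q$.*
3. *For every node $C$ of level $k\ge1$, the estimate of $w(C)$ in round $k$ has error at most $n_k$.*

**Proof.** A node of level $i+1$ meets no circle of rank at most $\theta_i$. For a fixed cell meeting more than $n_{i+1}$ circles, this has probability at most $e^{-\Lambda}$.

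For a fixed set $B$, part 2 fails with probability $e^{-\Omega(\Lambda)}$, by Chernoff's bound.

For part 3, fix possible cells $C',C''$ with $|A(C')|\le n_i$. If $q_{ik}=1$, the estimate of $I(C',C'')$ is exact. Otherwise it is an unbiased sum of independent terms, each at most $2/q_{ik}\le2n_k/\Lambda$. Its variance is at most $4n_i/q_{ik}=4n_k^2/\Lambda$. By Bernstein's inequality, its error exceeds $n_k/h$ with probability $e^{-\Omega(\Lambda)}$. A path has at most $h$ increments.

A union bound over the polynomially many possible cells and sets completes the proof. □

From now on we assume the conclusions of Lemma 6. Each node is then subdivided by at most $3\Lambda\rho$ circles, and has $O(\Lambda^2\rho^2)$ children.

**Covering Algorithm**

**Step 1** Draw the ranks and declare the root *live*.

**Step 2** For $k=1,\dots,h$, carry out round $k$:

1. Traverse the live nodes of level $k-1$ and their ancestors. At a node $C$ of level $i$, keep the list of members of $A(C)$ with rank at most $q_{ik}$.
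2. Construct the children of the live nodes of level $k-1$, and estimate $w$ for each child.
3. Declare a child live if its estimate is within $4n_k$ of the largest estimate of this round.

**Step 3** Take a node of level $h$ with the largest estimate. Return the set $T$ of consumers whose discs contain it, together with $\alpha(T)$ and $x(T)$.

The rates $q_{ik}$ do not increase with $i$, so each list is obtained by filtering the list of the parent. Since $q_{k-1,k}\ge\theta_{k-1}$, the lists at level $k-1$ contain the circles needed to construct the children.

**Lemma 7** *The algorithm returns a heaviest admissible set. Moreover, $\omega(T_x)\ge W^*-8n_k$ whenever $x$ lies in a live node of level $k\ge1$ and on no circle.*

**Proof.** Let $C$ be a node of level $k$ with estimate $\hat w(C)$, and let $x\in C$ lie on no circle. Then $w(C)\le\omega(T_x)\le w(C)+2n_k$, and so
$$\omega(T_x)-3n_k\le\hat w(C)\le\omega(T_x)+n_k.\tag{6}$$
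Choose a maximiser $x^*$ of $\omega(T_x)$ that lies on the boundary of no possible cell. Suppose its node of level $k-1$ is live. By (6), its node of level $k$ has estimate at least $W^*-3n_k$, and no estimate exceeds $W^*+n_k$. That node is therefore live too.

It follows that every live node of level $k$ has estimate at least $W^*-7n_k$, and (6) gives the second claim.

In the last round $\theta_{h-1}=1$ and all $q_{ih}=1$. So no circle meets a node of level $h$, and the estimates are exact. This proves the first claim. □

It remains to count the nodes that one Hamming ball can reach.

**Lemma 8** *Let $T\in\mathcal F$ and $R\ge0$. The number of nodes of level $i$ containing a point $x$ with $|T_x\triangle T|\le R$ is*
$$O\Big(\Lambda^{2h}\rho\,\frac n{n_i}\Big(1+\frac R{n_i}\Big)\Big).$$

**Proof.** Say that the correct side of the circle of $a$ is the inside if $a\in T$, and the outside otherwise.

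Among any $m$ of the circles, only $O(m)$ crossing points lie strictly on the wrong side of none. To see this, lift the plane to the paraboloid, which turns the correct sides into halfspaces of $\mathbb R^3$. Their intersection has $O(m)$ edges, and each edge meets the paraboloid at most twice. By the sampling bound of Clarkson and Shor (1989), it follows that $O(m(\nu+1))$ crossing points lie strictly on the wrong side of at most $\nu$ circles.

Now consider a node of level $j-1$, subdivided by at most $m=3\Lambda\rho$ circles. Suppose a child contains a point $x$ with $|T_x\triangle T|\le R$. By part 2 of Lemma 6, the child is on the wrong side of at most $\nu=2\Lambda R/n_j+\Lambda$ of these circles.

The closed left side of this child contains either a crossing point of the kind just counted, or one of $O(m)$ other points. These are the leftmost and rightmost points of the circles, their intersections with the boundary of the parent, and the corners of the parent. Each point serves $O(1)$ children. As there are only $O(m^2)$ children in all, the number of such children is
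$$O\big(\Lambda^2\rho\min\{1+R/n_j,\ \rho\}\big).$$

Multiply these bounds for $j=1,\dots,i$. The minimum is at most 2 when $n_j\ge R$. If $R>n_i$, there are at most $1+\log_\rho(R/n_i)$ other indices, and each contributes at most $\rho$. The product of the minima is thus $O(\rho(1+R/n_i))$. Since $\rho^i=n/n_i$, the lemma follows. □

**Theorem 9** *For regular weights, any $\alpha$ and either version of admissibility, the Covering Algorithm finds the heaviest admissible set in time $O(n^{1+\varepsilon}/\eta^2)$, except with probability $n^{-\omega(1)}$. In particular, under (3), problem (1) is solved exactly within this time with high probability.*

**Proof.** In round $k$, the list at a node of level $i$ has length $O(\Lambda\min\{n_i,n_i^2/n_k^2\})$, by Lemma 6. Constructing the children of the node and testing the list against each of them takes time
$$O\big(\Lambda^3\rho^2\min\{n_i,\ n_i^2/n_k^2\}\big).\tag{7}$$

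Round 1 traverses only the root. For $k\ge2$, Lemma 7 shows that each traversed node contains a point $x$ for which $T_x$ is $8n_{k-1}$-optimal among the admissible members of $\mathcal F$. By regularity, these sets lie in $K$ balls of radius
$$R=64\,n^\varepsilon\rho^2n_k^2/\eta^2 .$$
We apply Lemma 8 to each ball and multiply by (7). Up to a polylogarithmic factor, the work at level $i$ is at most
$$\rho^3\,\frac n{n_i}\Big(1+\frac R{n_i}\Big)\min\Big\{n_i,\frac{n_i^2}{n_k^2}\Big\}\le\rho^3\Big(n+\frac{nR}{n_k^2}\Big)=O\Big(\frac{\rho^5n^{1+\varepsilon}}{\eta^2}\Big).$$
The numbers of rounds and levels are bounded, $\rho^5\le n^\varepsilon$, and Step 3 adds $O(n\log^2n)$. With the version $\alpha(T)\le\alpha$, the site $x(T)$ solves (1). □

### 4.2 Free quality

Write $\gamma_T=\gamma(\alpha(T))$ and $\Pi_T=\omega(T)-\gamma_T$. For weights in $(0,2)$, the optimal value of (2) is $\Pi^*=\max_{T\in\mathcal F}\Pi_T\ge0$. A maximising set $T$ has $\gamma_T<2n$ and yields the optimal solution $(\alpha(T),x(T))$.

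For $u>0$, let $Best(u)$ be the heaviest set with $\gamma_T<u$. It is computed by one call of the Covering Algorithm, with fresh ranks. We bisect the range of costs. Put $\ell_k=2n/2^k$, and call the intervals $[i\ell_k,(i+1)\ell_k)$, for integer $i$, the *slots* of stage $k$.

**Design Algorithm**

**Step 1** Set $k=0$ and $\mathcal L_0=\{[0,2n)\}$.

**Step 2** For each $[u,u')\in\mathcal L_k$, compute and record $T=Best(u')$. Then let $\bar\Pi$ be the largest profit recorded so far.

**Step 3** *Split* each $[u,u')\in\mathcal L_k$ whose set $T$ satisfies $\gamma_T\ge u$ and $\Pi_T\ge\bar\Pi-\ell_k$. This means putting into $\mathcal L_{k+1}$ the nonempty intersections of $[u,\gamma_T)$ with the slots of stage $k+1$.

**Step 4** If $\mathcal L_{k+1}$ is empty, return the best recorded solution. Otherwise increase $k$ and go to Step 2.

**Theorem 10** *Under (3), with high probability the Design Algorithm solves (2) exactly, using $O(n^{1/2+\varepsilon}/\eta)$ calls of the Covering Algorithm and total time $O(n^{3/2+\varepsilon}/\eta^3)$.*

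**Proof.** Assume that the weights are regular and that all calls succeed.

The intervals of $\mathcal L_k$ lie in distinct slots of stage $k$. When an interval is split, the cost $\gamma_T$ belongs to it and to no later interval. Hence different splits, over all stages, have different sets $T$. Each split creates at most two intervals, so the algorithm stops after at most $2|\mathcal F|+1$ calls. By Theorem 9 and a union bound, the assumption that all calls succeed holds with high probability.

Let $T^*$ be optimal. We claim that at the start of each stage, either an optimal set has been recorded or $\gamma_{T^*}$ lies in a listed interval. This is true at stage 0. Suppose that $\gamma_{T^*}\in[u,u')\in\mathcal L_k$, and let $T=Best(u')$. Then $\omega(T)\ge\omega(T^*)$. If $\gamma_T\le\gamma_{T^*}$, the set $T$ is optimal. Otherwise $\gamma_T>\gamma_{T^*}\ge u$ and
$$\Pi_T\ge\Pi^*-\ell_k\ge\bar\Pi-\ell_k,$$
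so the interval is split and $\gamma_{T^*}$ remains in a listed interval. This proves the claim, and with it the correctness of the algorithm.

The same argument shows that $\bar\Pi\ge\Pi^*-\ell_k$ at stage $k$. So the set of every interval split at stage $k$ is $2\ell_k$-optimal for the profit. By regularity these sets lie in $K$ balls of radius $R=4n^\varepsilon\ell_k^2/\eta^2$.

Two such sets in the same ball differ by at most $4R$ in weight and by at most $2\ell_k$ in profit. Their costs therefore differ by at most $4R+2\ell_k$. As the costs lie in distinct slots, the number of splits at stage $k$ is at most
$$\min\Big\{\frac{2n}{\ell_k},\ K\Big(\frac{16\,n^\varepsilon\ell_k}{\eta^2}+4\Big)\Big\}.$$

The stages fall into three ranges.

* Those with $\ell_k\ge\eta\sqrt n$ have $O(\sqrt n/\eta)$ splits in total, by the first bound.
* The $O(\log n)$ stages with $\eta/n<\ell_k<\eta\sqrt n$ have $O(Kn^{1/2+\varepsilon}/\eta)$ splits each, by the second.
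* In the remaining stages, the sets of the splits are distinct and $(2\eta/n)$-optimal. The corresponding balls are singletons, so these stages have at most $K$ splits in total.

This bounds the number of calls, and Theorem 9 gives the time. □

### 4.3 Other profit indicators

Plastria and Carrizosa (2001) allow any profit indicator that increases strictly with the captured weight and decreases strictly with the quality. Such an indicator is maximised by inspecting the efficient solutions.

**Corollary 11** *Under (3), with high probability all efficient solutions can be listed in time $O(n^{2+\varepsilon}/\eta^3)$.*

**Proof.** Start with $T=A$. While $\alpha(T)>\alpha_0$, replace $T$ by the heaviest set $U$ with $\alpha(U)<\alpha(T)$. For regular weights, the pairs $(\alpha(T),x(T))$ so obtained are the efficient solutions in order of decreasing quality. Theorems 5 and 9 bound the number of steps and the time for each. □

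We do not know whether this last bound is optimal.

## 5 Optimality of the exponents

The Strong Exponential Time Hypothesis goes back to Impagliazzo and Paturi (2001). In its randomised form it states that there is no $\delta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas in $\nu$ variables can be decided with bounded error in time $O(2^{(1-\delta)\nu})$. We understand it for the machine on which the location algorithm runs.

The reduction below encodes truth assignments by the Chinese remainder theorem, a device used for other geometric problems by Chen (2020). Each consumer is repeated just often enough for the encoding to survive the noise.

**Theorem 12** *Let $0<\beta\le1/2$ and $\delta>0$. Put $d=2$ for problem (1) and $d=3$ for problem (2). Suppose that an algorithm solves the problem exactly, with probability at least $3/4$, in time $O((\sqrt n/\eta)^{d-\delta})$ on all instances with $m_a=1$ and $\eta_a=\eta=n^{-\beta}$. Then the Strong Exponential Time Hypothesis fails.*

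*This holds even if $p=2$, there is a single competitor, $S$ is a square and $\gamma$ is affine.*

**Proof.** Take a $w$-CNF formula with a large number $\nu$ of variables and no empty or repeated clauses. Let $q$ be a constant to be chosen later.

*Encoding assignments.* Divide the variables into $dq$ blocks of size at most $b=\lceil\nu/(dq)\rceil$, indexed by pairs $(i,k)$ with $i\le d$ and $k\le q$. Choose distinct primes $r_{ik}\ge2^b$, all of size $O(2^b)$, and put
$$M=\max_i\prod_kr_{ik},\qquad P=2\max_{i,k}r_{ik}^{2w},\qquad H=4MP .$$
Then $M=\Theta(2^{\nu/d})$ and $P=O(M^{2w/q})$.

Every $y\in\mathbb Z^3$ encodes an assignment, in which block $(i,k)$ is read from the last $b$ binary digits of $y_i\bmod r_{ik}$. By the Chinese remainder theorem, every assignment is encoded by some integer $y\in[0,M]^3$. When $d=2$ we may also require $y_1+y_3=M$.

For integers $s,t$, define
$$Q_{s,t}(y)=s(s-t)\,y_1+st\,y_2+t(t-s)\,y_3 .$$
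The pairs $(1,0)$, $(1,1)$ and $(0,1)$ give $y_1$, $y_2$ and $y_3$ respectively, and
$$Q_{s,t}(y)+Q_{-t,s}(y)=(s^2+t^2)(y_1+y_3).\tag{8}$$

We make a list of pairs, with repetitions allowed. It starts with the three pairs just named. For each clause we add a pair $(s,t)$ chosen as follows. For every block $(i,k)$ met by the clause, $(s,t)$ is congruent modulo $r_{ik}$ to the $i$-th of those three pairs. We can take $s$ and $t$ positive and at most the product of the primes involved. Then $Q_{s,t}(y)\equiv y_i\pmod{r_{ik}}$ for these blocks, so the residues of $Q_{s,t}(y)$ determine whether $y$ satisfies the clause. Finally, for each pair $(s,t)$ listed so far we add $(-t,s)$. The list has $L=\nu^{O(1)}$ entries, each with $1\le s^2+t^2\le P$.

For the entry of a clause, call an integer *good* if its residues satisfy the clause. For every other entry, all integers are good. The good integers form a nonempty periodic set with period at most $P/2$. For real $z$, let $z^+$ be the least good integer that is at least $z$, and $z^-$ the greatest good integer that is at most $z$. For real $y$, define
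$$E(y)=\sum_{\text{entries}}\big(Q_{s,t}(y)-Q_{s,t}(y)^-\big)\ge0 .$$
If $y$ encodes a satisfying assignment, then $E(y)=0$. If the formula is unsatisfiable, then
$$E(y)\ge\frac1{6P}\quad\text{for all }y\in\mathbb R^3.\tag{9}$$
Indeed, suppose (9) fails at $y$. By the first three entries, $y$ is within less than $1/(6P)$ of an integer vector $y'$ in each coordinate. Some clause is violated by $y'$. For its entry, $Q_{s,t}(y')$ is not good. The absolute values of the coefficients of $Q_{s,t}$ sum to at most $3P$, so $|Q_{s,t}(y)-Q_{s,t}(y')|<1/2$. This entry alone then contributes more than $1/2$ to $E(y)$, a contradiction.

*The market.* Put $\xi=H^{-6}$, $\alpha_0=1$ and $S=[-\xi M,\xi M]^2$. Identify a solution $(\alpha,x)$, where $x=(x_1,x_2)$, with the vector $y$ given by
$$\xi y_1=\alpha-1+2x_1,\qquad\xi y_2=2(\alpha-1)+4x_2,\qquad\xi y_3=\alpha-1-2x_1 .$$
Every $y\in[0,M]^3$ corresponds to a feasible solution. With the unit vector $u_{s,t}=(s^2-t^2,\,2st)/(s^2+t^2)$, we have
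$$\xi\,Q_{s,t}(y)=(s^2+t^2)\big(\alpha-1+2\langle x,u_{s,t}\rangle\big).\tag{10}$$

Let $G$ be a positive integer, to be fixed below. For each entry and each integer $z\in(-H,H]$, place $G$ consumers with $k_a=1$ at the point
$$\Big(1+\frac{\xi z^+}{2(s^2+t^2)}\Big)u_{s,t}.$$
Thus $n=2GLH$. A single competitor of quality $\xi^{-4}$ stands at $(\xi^{-2},0)$, so that $\lambda_a=1+O(\xi^2)$. The cost is
$$\gamma(\alpha)=\frac{G(\alpha-1)}{\xi}\sum_{\text{entries}}(s^2+t^2)=G\sum_{\text{entries}}Q_{s,t}(y),$$
where the second equality follows from (8).

Uniformly for $x\in S$,
$$\lambda_a\|x-x_a\|^2=1+\frac{\xi z^+}{s^2+t^2}-2\langle x,u_{s,t}\rangle+O(\xi^2H^2).$$
By (10), the capture condition is therefore $Q_{s,t}(y)\ge z^+$, up to an error $O(\xi PH^2)$ in the threshold. For large $\nu$ this error is at most $\theta=H^{-3}$.

*The profit without noise.* First take unit weights and the ideal capture rule $Q_{s,t}(y)\ge z^+$. By (10), every feasible solution has $Q_{s,t}(y)\ge-3MP$, and hence $Q_{s,t}(y)^-\ge-H$. An entry then contributes captured weight $G\min\{2H,\,H+Q_{s,t}(y)^-\}$. So the ideal profit is at most $G(LH-E(y))$. Equality holds on $[0,M]^3$, where $Q_{s,t}(y)\le H$.

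Raising $\alpha$ by $\xi\theta$ raises every $Q_{s,t}(y)$ by at least $\theta$. Thus whatever either capture rule gives before the raise, the other gives after it. The raise costs at most $GLP\theta\le G/(24P)$. For the true rule with unit weights we conclude:

* if the formula is satisfiable, some solution has profit at least $GLH-G/(24P)$;
* otherwise, by (9), every solution has profit at most $GLH-G/(8P)$.

When $d=2$, the solution in the first case can be taken with $\alpha=1+\xi M/2+\xi\theta$. We use this as the given quality in (1).

*The noise.* Choose the least $G$ for which $n=2GLH$ satisfies
$$\sqrt n/\eta=n^{1/2+\beta}\ge50\,LHP\log n,$$
and draw the weights. With high probability, the weight of each of the $O(n^4)$ possible captured sets deviates from its mean by at most $\eta\sqrt n\log n\le G/(25P)$. The formula is then satisfiable exactly when the optimal profit exceeds $GLH-G/(12P)$. We run the assumed algorithm up to its time bound and evaluate its answer. This decides satisfiability with error probability at most $1/4+o(1)$.

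*The running time.* Since $\beta\le1/2$, the value $G=1$ does not satisfy the last displayed inequality. The minimality of $G$ then gives
$$\sqrt n/\eta=O(LHP\log n)\le M^{1+4w/q+o(1)}.$$
Building the instance and evaluating the answer take time $n^{1+o(1)}$. Here $n=(\sqrt n/\eta)^{2/(1+2\beta)}$, and $2/(1+2\beta)<2\le d$. So there is $\delta'>0$, depending only on $\delta$ and $\beta$, such that the total time is at most
$$(\sqrt n/\eta)^{d-\delta'}\le2^{\nu(1-\delta'/d)(1+4w/q+o(1))}.$$
For each $w$, a sufficiently large $q$ makes this $O(2^{(1-\delta'/(2d))\nu})$, which contradicts the hypothesis. □

Under this hypothesis, Theorems 9, 10 and 12 determine what it costs to make the quality a decision variable. For $\eta=n^{-\beta}$ with $0<\beta\le1/2$, it multiplies the running time by $\sqrt n/\eta$, up to arbitrarily small powers of $n$.

## References

[1] Aronov, B., and Har-Peled, S. (2008), On approximating the depth and related problems, *SIAM Journal on Computing* 38, 899–921.

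[2] Awerbuch, B. (1985), Complexity of network synchronization, *Journal of the ACM* 32, 804–823.

[3] Beier, R., Röglin, H., and Vöcking, B. (2007), The smoothed number of Pareto optimal solutions in bicriteria integer optimization, *Proceedings of IPCO 2007*, Lecture Notes in Computer Science 4513, 53–67.

[4] Beier, R., and Vöcking, B. (2006), Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35, 855–881.

[5] Carrizosa, E., and Plastria, F. (1995), On minquantile and maxcovering optimisation, *Mathematical Programming* 71, 101–112.

[6] Carrizosa, E., and Plastria, F. (1998), Polynomial algorithms for parametric minquantile and maxcovering planar location problems with locational constraints, *TOP* 6, 179–194.

[7] Chazelle, B., and Lee, D.T. (1986), On a circle placement problem, *Computing* 36, 1–16.

[8] Chen, L. (2020), On the hardness of approximate and exact (bichromatic) maximum inner product, *Theory of Computing* 16, article 4.

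[9] Clarkson, K.L., and Shor, P.W. (1989), Applications of random sampling in computational geometry, II, *Discrete and Computational Geometry* 4, 387–421.

[10] Drezner, T. (1994), Locating a single new facility among existing unequally attractive facilities, *Journal of Regional Science* 34, 237–252.

[11] Edelsbrunner, H., and Mücke, E.P. (1990), Simulation of simplicity, *ACM Transactions on Graphics* 9, 66–104.

[12] Fischer, N. (2026), Beyond 3SUM-hardness for geometric problems, arXiv:2610.32162.

[13] Impagliazzo, R., and Paturi, R. (2001), On the complexity of $k$-SAT, *Journal of Computer and System Sciences* 62, 367–375.

[14] Linial, N., and Saks, M. (1993), Low diameter graph decompositions, *Combinatorica* 13, 441–454.

[15] Matheny, M., and Phillips, J.M. (2021), Approximate maximum halfspace discrepancy, arXiv:2106.13851.

[16] Matoušek, J., Sharir, M., and Welzl, E. (1996), A subexponential bound for linear programming, *Algorithmica* 16, 498–516.

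[17] Mulmuley, K., Vazirani, U.V., and Vazirani, V.V. (1987), Matching is as easy as matrix inversion, *Combinatorica* 7, 105–113.

[18] Nazarov, F. (2003), On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187.

[19] Ota, H. (2026), Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233.

[20] Petručeņa, K. (2026), On a unit ball placement problem: covering the most points in fixed dimension, arXiv:2611.41110.

[21] Plastria, F., and Carrizosa, E. (2001), Location and design of a competitive facility for profit maximisation, preprint. Published as: Optimal location and design of a competitive facility, *Mathematical Programming* 100 (2004), 247–265.

[22] Shen, S. (2026), Near-optimal clusters in dependent Gaussian vectors, arXiv:2612.44832.

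[23] Spielman, D.A., and Teng, S.-H. (2004), Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51, 385–463.
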